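# A short proof of the minimax rate for the drift functional in stationary affine stochastic delay equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stationary solution of
$$dX(t)=\Big(\int_{-r}^0X(t+u)g(u)\,du\Big)dt+dW(t)$$
is observed continuously up to time $T$. The weight $g$ ranges over a Sobolev ball of order $s$, subject to a fixed margin of stability. Reiß showed that a rescaled Ritz-Galerkin estimator attains the $L^2$-rate $T^{-\frac{s}{2s+3}}$ when $s>\frac12$, and that no estimator does better. We give a short proof of both bounds for every $s>0$. For the lower bound we assume, as the original proof does, that some weight satisfies the two constraints strictly. Both bounds come from one pointwise inequality for Fourier transforms of measures on an interval.

**Keywords:** stochastic delay equations; spectral density; Ritz-Galerkin method; minimax rates
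**AMS subject classification:** 62G20, 62M09, 60G15, 34K50

## 1 Introduction

A linear system with a memory of length $r>0$, driven by a standard Brownian motion $W$, is described by
$$dX(t)=\Big(\int_{-r}^0X(t+u)g(u)\,du\Big)dt+dW(t).\tag{1.1}$$
The statistical task is to recover $g\in L^2([-r,0])$ from a stationary trajectory $(X(t),\,-r\le t\le T)$. Its minimax rate was determined in [Reiß00]. The purpose of this paper is to reach that rate by a more direct route.

**1.1. Definition.** For $g\in L^2([-r,0])$ put
$$\chi_g(\lambda):=\lambda-\int_{-r}^0e^{\lambda u}g(u)\,du,\qquad v_0(g):=\sup\{\operatorname{Re}\lambda\mid\chi_g(\lambda)=0\}.$$
For fixed $s,S,\delta>0$ the parameter set is
$$\Theta:=\{g\in H^s([-r,0])\mid\|g\|_s\le S,\ v_0(g)\le-\delta\}.$$
For $f,h\in L^2([-r,0])$ write $X_f(t):=\int_{-r}^0X(t+u)f(u)\,du$ and
$$\langle Q_gf,h\rangle:=\mathbb E_g[X_f(0)X_h(0)],\qquad\langle Q_Tf,h\rangle:=\int_0^TX_fX_h\,dt,\qquad\langle b_T,f\rangle:=\int_0^TX_f\,dX.$$

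The estimator $G_{T,n}$ is that of [Reiß00]. One solves $Q_TG=b_T$ in the Galerkin sense on a space $V_n$ of dimension $O(n)$ and projects the solution onto the $L^2$-ball of radius $S$. Theorem 4.3 gives its risk:

> *Let $s,S,\delta>0$ and let the spaces $V_n$ be $s$-approximating (Definition 4.1). With $n(T)\sim T^{\frac1{2s+3}}$ one has, for $T\ge1$,*
> $$\sup_{g\in\Theta}\mathbb E_g[\|G_{T,n(T)}-g\|^2]\lesssim T^{-\frac{2s}{2s+3}}.$$

This contains [Reiß00, Thm. 5.8], where $s>\frac12$ is required. It also settles the range $0<s\le\frac12$, left open in Remark 5.9 there. The converse, [Reiß00, Thm. 6.2], is our Theorem 5.2:

> *Let $s,S,\delta>0$ and suppose that some $g_0$ has $\|g_0\|_s<S$ and $v_0(g_0)<-\delta$. Then for $T\ge1$ every estimator $G_T$ based on $(X(t),\,-r\le t\le T)$ satisfies*
> $$\sup_{g\in\Theta}\mathbb E_g[\|G_T-g\|^2]\gtrsim T^{-\frac{2s}{2s+3}}.$$

In [Reiß00] the existence of $g_0$ is assumed in the first line of the proof rather than in the statement. Some such hypothesis is necessary, since $\Theta$ can be empty (Remark 5.3).

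The simplification comes from measuring all errors in coordinates that are orthonormal for the true covariance. Section 2 shows that the spectral densities of such coordinates have a bounded sum $K$, however many coordinates there are. In Section 3 this implies that an $n\times n$ empirical covariance matrix has mean squared error $O(n/T)$. That is smaller than the variance $n^3/T$ of the estimator, so Markov's inequality is the only tail bound needed in Section 4. In Section 5 the same function $K$ controls the total variation distance between two stationary laws.

The original proof uses Gaussian moments of all orders, convergence in Hölder norms, Fredholm theory for $Q_g$, the Feldman-Hájek theorem, continuous dependence of all constants on the parameter, likelihood ratios on path space and wavelets. None of these is needed here, and no statement of [Reiß00] is used. From the theory of delay equations we take only the existence and the spectral density of the stationary solution.

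The work [Reiß00] was continued in the article [Reiß02a] and the thesis [Reiß02b]. Adaptive estimation over Besov classes, up to a logarithmic factor, is treated in [Reiß05]. The comparisons made here are with the text of [Reiß00] only. From it we take the estimator, the Jackson and Bernstein conditions and the use of Assouad's cube.

The other tools also have a history. Analysing least squares on an event where the empirical and true norms are comparable is standard, see [BaCoVi01] for dependent data. For independent data that event is controlled through an analogue of $K$ in [CoDaLe13]. Bounds on $K$, the weighted diagonal of a reproducing kernel, underlie the classical spectral criteria for equivalence of Gaussian measures, see [SkoYad73], [IbrRoz78] and [SafXiao18]. Lemmas 2.2 and 5.1 are a version of that argument which keeps track of the length of the interval. The duality step in Theorem 4.3 is the Aubin-Nitsche trick, and Example 4.2 uses the bubble functions of finite element theory [Verfürth96].

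The scalar product and norm of $L^2([-r,0])$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We also write $\langle X,\mu\rangle=\int X\,d\mu$. The Sobolev norms $\|\cdot\|_s\ge\|\cdot\|$, $s>0$, are defined by interpolation between integer orders. Functions on $[-r,0]$ are extended by zero and identified with the measures of which they are densities. We put
$$\hat\mu(\xi):=\int e^{i\xi u}\,d\mu(u),\qquad\|f\|_{-1}^2:=\frac1{2\pi}\int_{\mathbb R}\frac{|\hat f(\xi)|^2}{1+\xi^2}\,d\xi.$$
For a matrix, $\|A\|_{HS}^2=\sum_{j,k}A_{jk}^2$. Constants hidden in $\lesssim$, $\gtrsim$ and the two-sided relation $\sim$ depend only on $r,s,S,\delta$, on the constant in Definition 4.1 and, in Theorem 5.2, on $g_0$.

## 2 The stationary solution

We use the following result [GushKüch00]. If $v_0(g)<0$, then (1.1) has a stationary solution $(X(t),\,t\in\mathbb R)$, unique in law. It is adapted to a filtration for which $W$ is a Brownian motion. It is a continuous centred Gaussian process with
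$$\mathbb E_g[X(t)X(u)]=\int_{\mathbb R}e^{i(t-u)\xi}p_g(\xi)\,d\xi,\qquad p_g(\xi):=\frac1{2\pi|\chi_g(i\xi)|^2}.\tag{2.1}$$
The same holds with a finite signed measure in place of $g(u)\,du$.

For finite real measures $\mu,\nu$ with compact support, (2.1) gives
$$\mathbb E_g[\langle X,\mu\rangle\langle X,\nu\rangle]=\int\hat\mu\,\overline{\hat\nu}\,p_g.\tag{2.2}$$
Measures that are orthonormal for this scalar product will be called *$g$-orthonormal*.

**2.1. Lemma.** *Uniformly in $g\in\Theta$ and $\xi\in\mathbb R$ one has $|\chi_g(i\xi)|^2\sim1+\xi^2$. In particular, $\langle Q_gf,f\rangle\sim\|f\|_{-1}^2$.*

*Proof.* By the Cauchy-Schwarz inequality, for all $g,h\in L^2([-r,0])$,
$$|\chi_g(\lambda)-\chi_h(\lambda)|\le\sqrt r\,e^{\delta r}\|g-h\|,\qquad\operatorname{Re}\lambda\ge-\delta.\tag{2.3}$$
Taking $h=0$ gives $|\chi_g(\lambda)-\lambda|\le B:=\sqrt r\,e^{\delta r}S$. This proves the upper estimate, and the lower one for $|\xi|\ge B+1$.

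On the convex domain $\{\operatorname{Re}\lambda>-\delta,\ |\lambda|<B+2\}$ we have $0<|\chi_g|<2B+2$. So $\log\big((2B+2)/|\chi_g|\big)$ is positive and harmonic there. Its value at $\lambda=B+1$ is at most $\log(2B+2)$. Harnack's inequality bounds it on the segment $\{i\xi\mid|\xi|\le B+1\}$ by a constant depending only on $B$ and $\delta$. This is the remaining lower estimate. The last assertion follows from (2.2). □

The next lemma is the common source of both bounds.

**2.2. Lemma.** *Let $g\in\Theta$ and let $\mu_1,\dots,\mu_d$ be $g$-orthonormal measures on an interval $[a,b]$ of length $L$. Then $K:=p_g\sum_j|\hat\mu_j|^2$ satisfies*
$$\int K=d,\qquad\sup_\xi K(\xi)\lesssim L+2.$$

*Proof.* The identity is immediate from orthonormality. For a complex measure $\mu$ on $[a,b]$ put $F(t):=\int_{u\le t}e^{u-t}\,d\mu(u)$, so that $\hat F(\xi)=\hat\mu(\xi)/(1-i\xi)$. The function $F$ vanishes for $t<a$ and equals $F(b)e^{b-t}$ for $t\ge b$. Hence
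$$|\hat F(\xi)|\le\int|F|\le\sqrt L\,\|F\|_{L^2([a,b])}+\sqrt2\,\|F\|_{L^2([b,\infty))}\le\sqrt{L+2}\,\|F\|_{L^2(\mathbb R)}.$$
By Plancherel's theorem and Lemma 2.1 this yields
$$p_g(\xi)|\hat\mu(\xi)|^2\lesssim(L+2)\int|\hat\mu|^2p_g.$$
Fix $\xi$ and take $\mu=\sum_j\overline{\hat\mu_j(\xi)}\,\mu_j$. Then $\hat\mu(\xi)$ and $\int|\hat\mu|^2p_g$ both equal $\sum_j|\hat\mu_j(\xi)|^2$, and the claim follows. □

## 3 A convergence result

**3.1. Proposition.** *Let $g\in\Theta$, $T>0$ and let $e_1,\dots,e_d\in L^2([-r,0])$ be $g$-orthonormal. The matrix with entries $A_{jk}:=T^{-1}\langle Q_Te_j,e_k\rangle$ satisfies*
$$\mathbb E_g[\|A-\mathrm{Id}\|_{HS}^2]\lesssim d/T.$$

*Proof.* By stationarity $\mathbb E_g[A]=\mathrm{Id}$. Put
$$c_{jk}(t):=\mathbb E_g[X_{e_j}(t)X_{e_k}(0)]=\int e^{it\xi}\,\hat e_j\overline{\hat e_k}\,p_g\,d\xi.$$
By the formula for Gaussian fourth moments, the stationary process $X_{e_j}X_{e_k}$ has covariance function $c_{jj}c_{kk}+c_{jk}c_{kj}$. Since $\sum_{j,k}c_{jk}c_{kj}\le\sum_{j,k}c_{jk}^2$, we get
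$$\sum_{j,k}\operatorname{Var}_g[A_{jk}]\le\frac1T\int_{\mathbb R}\Big(\sum_jc_{jj}(t)\Big)^2dt+\frac1T\int_{\mathbb R}\sum_{j,k}c_{jk}(t)^2\,dt.$$
By Plancherel's theorem each of the two integrals equals $2\pi\int K^2$, where $K=p_g\sum_j|\hat e_j|^2$. Lemma 2.2 with $L=r$ gives $\int K^2\lesssim d$. □

## 4 Construction of the estimator

**4.1. Definition.** Subspaces $V_n\subset L^2([-r,0])$, $n\ge1$, with orthogonal projections $P_n$ are *$s$-approximating* if, for some constant $C$, one has $\dim V_n\le Cn$ and the Jackson and Bernstein inequalities
$$\|u-P_nu\|\le Cn^{-\alpha}\|u\|_\alpha,\qquad u\in H^\alpha([-r,0]),\ \alpha\in\{s,2\},\tag{4.1}$$
$$\|v\|\le Cn\|v\|_{-1},\qquad v\in V_n.\tag{4.2}$$

All sequences admitted in [Reiß00] have these properties (Remark 4.4). To verify (4.2) it is convenient to use
$$\langle u,v\rangle\lesssim\|u\|_1\|v\|_{-1},\qquad u\in H^1([-r,0]).\tag{4.3}$$
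This follows by extending $u$ to $H^1(\mathbb R)$ and applying Plancherel's theorem and the Cauchy-Schwarz inequality.

**4.2. Example.** Let $m:=\lceil\max(s,2)\rceil$. Divide $[-r,0]$ into $n$ equal cells, and let $V_n$ consist of the functions that are polynomials of degree less than $m$ on each cell. Inequality (4.1) is trivial for $\alpha=0$ and follows from Taylor's formula on each cell for $\alpha=m$. Interpolation gives the orders in between.

For $v\in V_n$ the function $u(t):=v(t)\sin^2(\pi nt/r)$ vanishes at the knots and so lies in $H^1$. Rescale each cell to $[0,1]$ and use the equivalence of norms on the polynomials of degree less than $m$. This gives $\|v\|^2\lesssim\langle u,v\rangle$ and $\|u\|_1\lesssim n\|v\|$. Now (4.3) yields (4.2).

Given $s$-approximating spaces, let $\tilde G\in V_n$ solve
$$\langle Q_T\tilde G,v\rangle=\langle b_T,v\rangle\qquad\text{for all }v\in V_n.\tag{4.4}$$
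Put $\tilde G:=0$ if this system is singular; the proof works with any other measurable convention as well. Let $G_{T,n}:=\tilde G$ if $\|\tilde G\|\le S$, and $G_{T,n}:=S\tilde G/\|\tilde G\|$ otherwise.

**4.3. Theorem.** *Let $s,S,\delta>0$ and let $(V_n)$ be $s$-approximating. For all $n\ge1$, $T>0$ and $g\in\Theta$,*
$$\mathbb E_g[\|G_{T,n}-g\|^2]\lesssim n^{-2s}+n^3T^{-1}.$$
*In particular, for $T\ge1$ and $n(T)\sim T^{\frac1{2s+3}}$,*
$$\sup_{g\in\Theta}\mathbb E_g[\|G_{T,n(T)}-g\|^2]\lesssim T^{-\frac{2s}{2s+3}}.$$

*Proof.* Write $|f|_g^2:=\langle Q_gf,f\rangle$ and $|f|_T^2:=T^{-1}\langle Q_Tf,f\rangle$. Choose a $g$-orthonormal basis $e_1,\dots,e_d$ of $V_n$, form the matrix $A$ of Proposition 3.1 and put $\mathcal H:=\{\|A-\mathrm{Id}\|_{HS}\le\frac12\}$. Since $\|G_{T,n}-g\|\le2S$, Markov's inequality gives
$$\mathbb E_g[\|G_{T,n}-g\|^2\mathbf 1_{\mathcal H^c}]\lesssim n/T.\tag{4.5}$$

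On $\mathcal H$ we have $|v|_g^2\le2|v|_T^2$ for all $v\in V_n$, so (4.4) is nonsingular. Put
$$h:=g-P_ng,\qquad v:=\tilde G-P_ng=\sum_j\theta_je_j,\qquad M_j:=\frac1T\int_0^TX_{e_j}\,dW.$$
Since $dX=X_g\,dt+dW$, the system (4.4) reads
$$T^{-1}\langle Q_Tv,e_j\rangle=T^{-1}\langle Q_Th,e_j\rangle+M_j,\qquad j=1,\dots,d.$$
Multiply by $\theta_j$ and sum. With $|M|$ the Euclidean norm, the Cauchy-Schwarz inequality gives
$$|v|_T^2\le|h|_T|v|_T+|M|\,|v|_g\le\big(|h|_T+\sqrt2\,|M|\big)|v|_T.$$
Hence $|v|_g\le\sqrt2\,|h|_T+2|M|$ on $\mathcal H$. Stationarity gives $\mathbb E_g[|h|_T^2]=|h|_g^2$, and the Itô isometry gives $\mathbb E_g[|M|^2]=d/T$. By Lemma 2.1 and (4.2),
$$\mathbb E_g[\|v\|^2\mathbf 1_{\mathcal H}]\lesssim n^2\|h\|_{-1}^2+n^3/T.\tag{4.6}$$

To bound $\|h\|_{-1}$, define a real function $u$ on $\mathbb R$ by $\hat u=\hat h/(1+\xi^2)$. Its restriction to $[-r,0]$ has Sobolev norm $\|u\|_2\lesssim\|h\|$. As $h$ is orthogonal to $V_n$, (4.1) yields
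$$\|h\|_{-1}^2=\langle u,h\rangle=\langle u-P_nu,h\rangle\lesssim n^{-2}\|h\|^2.\tag{4.7}$$

Finally, $G_{T,n}$ is the projection of $\tilde G$ onto a closed ball containing $g$. Therefore
$$\|G_{T,n}-g\|^2\le\|\tilde G-g\|^2=\|v\|^2+\|h\|^2.$$
The theorem follows from (4.5)–(4.7) and $\|h\|\lesssim n^{-s}$. □

**4.4. Remark.** Two observations connect the theorem with the formulation in [Reiß00]. Neither is needed for the minimax rate.

- There the Bernstein inequality reads $\|v\|^2\le C'n^2\langle Qv,v\rangle$. Here $Q$ is either the covariance operator for a fixed signed measure $a$ with $v_0(a)<0$, or the operator with kernel $1+r+\min(t,t')$. In both cases $\langle Qv,v\rangle\le C''\|v\|_{-1}^2$, so (4.2) follows.

  In the first case use (2.1): the function $|\chi_a(i\xi)|$ is continuous, positive and at least $|\xi|$ minus the total variation of $a$. In the second case $u:=Qv$ satisfies $u''=-v$, $u'(0)=0$ and $u'(-r)=u(-r)$. Thus
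  $$\|u\|_1^2\lesssim u(-r)^2+\|u'\|^2=\langle u,v\rangle\lesssim\|u\|_1\|v\|_{-1}$$
  by (4.3), whence $\langle u,v\rangle\lesssim\|v\|_{-1}^2$.

- The system (4.4) is almost surely nonsingular for every $T>0$, as in [Reiß00, Prop. 5.3]. To see this, put $\zeta:=\int_{\mathbb R}X(u)e^{-u^2}du$ and $x(t):=\mathbb E_g[\zeta X(t)]/\mathbb E_g[\zeta^2]$. Then $X-\zeta x$ is independent of the nondegenerate Gaussian variable $\zeta$. With a constant $c>0$,
  $$x_v(t):=\int_{-r}^0x(t+u)v(u)\,du=c\int e^{it\xi}\hat v(\xi)e^{-\xi^2/4}p_g(\xi)\,d\xi.$$
  This function is entire in $t$, so it vanishes on $[0,T]$ only if $v=0$. Given $X-\zeta x$, the determinant of $TA$ is therefore a polynomial in $\zeta$ with leading coefficient $\det\big(\int_0^Tx_{e_j}x_{e_k}\,dt\big)>0$. It is nonzero almost surely.

## 5 Asymptotic lower bound

Let $\Delta_T(g,h):=\sup_E|\mathbb P_g(E)-\mathbb P_h(E)|$, where $E$ runs through $\sigma(X(t),\,-r\le t\le T)$. We now apply Lemma 2.2 to the whole observation interval.

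**5.1. Lemma.** *For $g,h\in\Theta$ and $T\ge1$ one has $\Delta_T(g,h)^2\lesssim T\|g-h\|_{-1}^2$.*

*Proof.* The events depending on finitely many values of $X$ form a generating algebra. They approximate every event in $(\mathbb P_g+\mathbb P_h)$-measure. It therefore suffices to bound, uniformly, the total variation distance $\Delta$ between the two laws of $(X(t_1),\dots,X(t_d))$ for distinct $t_j\in[-r,T]$.

Since $p_g>0$, the Gram-Schmidt procedure turns the point masses at the $t_j$ into $g$-orthonormal measures $\mu_1,\dots,\mu_d$. The vector $(\langle X,\mu_j\rangle)_j$ is an invertible linear image of $(X(t_j))_j$. Its law is $N(0,\mathrm{Id})$ under $\mathbb P_g$ and $N(0,\mathrm{Id}+D)$ under $\mathbb P_h$, where by (2.2)
$$D_{jk}=\int w\,\hat\mu_j\overline{\hat\mu_k}\,p_g,\qquad w(\xi):=\frac{p_h(\xi)}{p_g(\xi)}-1=\frac{|\chi_g(i\xi)|^2-|\chi_h(i\xi)|^2}{|\chi_h(i\xi)|^2}.$$
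As $\chi_g(i\xi)=i\xi-\hat g(\xi)$, Lemma 2.1 gives $w^2\lesssim|\hat g-\hat h|^2/(1+\xi^2)$. Apply Bessel's inequality in $L^2(p_g\,d\xi)$ to each function $w\hat\mu_j$, and then Lemma 2.2 with $L=T+r$:
$$\|D\|_{HS}^2\le\sum_j\int w^2|\hat\mu_j|^2p_g=\int w^2K\lesssim T\|g-h\|_{-1}^2.$$

It remains to show $\Delta\le2\|D\|_{HS}$. This is trivial if $\|D\|_{HS}>\frac12$. Otherwise the eigenvalues $\lambda_j$ of $D$ lie in $[-\frac12,\frac12]$. Pinsker's inequality [Tsybakov09, Lemma 2.5] bounds $2\Delta^2$ by the Kullback-Leibler divergence of the two normal laws, so
$$2\Delta^2\le\frac12\sum_j\big(\lambda_j-\log(1+\lambda_j)\big)\le\frac12\sum_j\lambda_j^2=\frac12\|D\|_{HS}^2.\qquad\square$$

**5.2. Theorem.** *Let $s,S,\delta>0$ and suppose that some $g_0\in H^s([-r,0])$ has $\|g_0\|_s<S$ and $v_0(g_0)<-\delta$. Then for $T\ge1$*
$$\inf_{G_T}\sup_{g\in\Theta}\mathbb E_g[\|G_T-g\|^2]\gtrsim T^{-\frac{2s}{2s+3}},$$
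*where $G_T$ ranges over the $L^2([-r,0])$-valued measurable functions of $(X(t),\,-r\le t\le T)$.*

*Proof.* On the half plane $\operatorname{Re}\lambda\ge-\delta$ the function $|\chi_{g_0}|$ has no zero and tends to infinity with $|\lambda|$. Its infimum there is thus positive. By (2.3), $\Theta$ contains an $H^s$-ball around $g_0$.

Put $n:=\lceil T^{\frac1{2s+3}}\rceil$ and $\gamma:=c\,n^{-s-1/2}$, with $c>0$ to be chosen. The functions $\psi_k(t):=\sqrt{2/r}\cos(\pi kt/r)$, $n<k\le2n$, are orthonormal on $[-r,0]$. For signs $\varepsilon_k=\pm1$ set
$$f_\varepsilon:=\sum_{n<k\le2n}\varepsilon_k\psi_k,\qquad g_\varepsilon:=g_0+\gamma f_\varepsilon.$$
The derivatives of the $\psi_k$ of any fixed order are orthogonal. So $\|f_\varepsilon\|_m\lesssim n^{m+1/2}$ for $m=0$ and $m=\lceil s\rceil$, and $\|f_\varepsilon\|_s\lesssim n^{s+1/2}$ by interpolation. Hence all $g_\varepsilon$ lie in $\Theta$ if $c$ is small.

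The primitive $\Psi_k(t):=\int_0^t\psi_k$ vanishes at $-r$ and at $0$. Hence $|\hat\psi_k|=|\xi\hat\Psi_k|$ and $\|\psi_k\|_{-1}\le\|\Psi_k\|=r/(\pi k)$. If $\varepsilon$ and $\varepsilon'$ differ only in coordinate $k$, Lemma 5.1 gives
$$\Delta_T(g_\varepsilon,g_{\varepsilon'})^2\lesssim T\gamma^2n^{-2}\le c^2.$$
Fix $c$, independently of $T$, so small that also $\Delta_T(g_\varepsilon,g_{\varepsilon'})\le\frac12$.

We conclude with Assouad's argument. Given $G_T$, put $Y_k:=\langle G_T-g_0,\psi_k\rangle$. The minimum of the laws of the observation under $g_\varepsilon$ and $g_{\varepsilon'}$ has mass $1-\Delta_T(g_\varepsilon,g_{\varepsilon'})\ge\frac12$. Since $(y-\gamma)^2+(y+\gamma)^2\ge2\gamma^2$ for all $y$,
$$\mathbb E_{g_\varepsilon}[(Y_k-\gamma\varepsilon_k)^2]+\mathbb E_{g_{\varepsilon'}}[(Y_k-\gamma\varepsilon_k')^2]\ge\gamma^2.$$
For each $k$ the cube splits into $2^{n-1}$ such pairs. By Bessel's inequality,
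$$\max_\varepsilon\mathbb E_{g_\varepsilon}[\|G_T-g_\varepsilon\|^2]\ge\sum_k2^{-n}\sum_\varepsilon\mathbb E_{g_\varepsilon}[(Y_k-\gamma\varepsilon_k)^2]\ge\frac{n\gamma^2}2\sim T^{-\frac{2s}{2s+3}}.\qquad\square$$

**5.3. Remark.**

- The hypothesis on $g_0$ cannot simply be dropped. If $\sqrt r\,e^{\delta r}S<\delta$, then $\chi_g(-\delta)<0$ whenever $\|g\|\le S$, by (2.3). So $\chi_g$ has a real zero larger than $-\delta$, and $\Theta$ is empty.

- The lower bound applies in particular to estimators that use only $(X(t),\,0\le t\le T)$. By stationarity, $G_{T-r,n}$ can be computed from that shorter record after a time shift. Under the hypothesis of Theorem 5.2, the minimax mean squared error is therefore of order $T^{-\frac{2s}{2s+3}}$ as $T\to\infty$, for either observation interval and every $s>0$.

## References

**BaCoVi01:** Yannick Baraud, Fabienne Comte, Gabrielle Viennet, *Adaptive estimation in autoregression or β-mixing regression via model selection*, Ann. Statist. 29, 839-875, 2001

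**CoDaLe13:** Albert Cohen, Mark A. Davenport, Dany Leviatan, *On the stability and accuracy of least squares approximations*, Found. Comput. Math. 13, 819-834, 2013

**GushKüch00:** Alexander A. Gushchin, Uwe Küchler, *On stationary solutions of delay differential equations driven by a Lévy process*, Stochastic Process. Appl. 88, 195-211, 2000

**IbrRoz78:** Il'dar A. Ibragimov, Yuri A. Rozanov, *Gaussian Random Processes*, Springer, 1978

**Reiß00:** Markus Reiß, *Minimax rates for nonparametric estimation of the drift functional in affine stochastic delay equations*, preprint, Humboldt-Universität Berlin, September 2000

**Reiß02a:** Markus Reiß, *Minimax rates for nonparametric drift estimation in affine stochastic delay differential equations*, Stat. Inference Stoch. Process. 5, 131-152, 2002

**Reiß02b:** Markus Reiß, *Nonparametric estimation for stochastic delay differential equations*, Dissertation, Humboldt-Universität Berlin, 2002

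**Reiß05:** Markus Reiß, *Adaptive estimation for affine stochastic delay differential equations*, Bernoulli 11, 67-102, 2005

**SafXiao18:** Abolfazl Safikhani, Yimin Xiao, *Spectral conditions for equivalence of Gaussian random fields with stationary increments*, arXiv:1806.04181, 2018

**SkoYad73:** Anatoli V. Skorokhod, Mikhail I. Yadrenko, *On absolute continuity of measures corresponding to homogeneous Gaussian fields*, Theory Probab. Appl. 18, 27-40, 1973

**Tsybakov09:** Alexandre B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009

**Verfürth96:** Rüdiger Verfürth, *A Review of A Posteriori Error Estimation and Adaptive Mesh-Refinement Techniques*, Wiley-Teubner, 1996
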